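# A FIXED NUMBER OF PARTICLES SUFFICES FOR NEARLY OPTIMAL DETECTION OF ARBITRARILY SLOW CHANGES IN ERGODIC NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study slow changes in a partially observed Markov system: changes of order $n^{-1/2}$ per step over $n$ steps, with unknown starting time and profile, in a finite dimensional family that is differentiable in quadratic mean. The unchanged state process is stationary and ergodic in total variation, and the observation density is positive (or the filter kernel is mixing). Without any rate of filter forgetting, we show that the problem is asymptotically that of detecting a drift in Brownian motion. Suppose also that the $\beta$-mixing coefficients of the state are summable and the Fisher information is nonsingular. Then, for each $\delta>0$, particle filters for the unchanged model, with a total number of particles independent of $n$, can imitate every detector as $n\to\infty$. The false alarm law is reproduced, and the only loss is a relative distortion $\delta$ of the change.

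## 1. INTRODUCTION

Vaswani [1] bounded the error of a particle filter (PF) that keeps using the original model after the system has changed. The purpose was to detect slow changes with unknown parameters by the expected log likelihood (ELL), a posterior expectation computed by this filter. The bound improves as the change gets slower, but its particle term does not vanish, whereas the effect to be detected does. This leaves two questions. Can a fixed number of particles detect arbitrarily slow changes? How close can a statistic of ELL type come to the best possible detector?

We answer both for ergodic systems, using posterior expectations over a sequence of past states, as proposed at the end of [1]. One such expectation, taken under the unchanged model, asymptotically contains all the information about slow changes (Theorem 1). With summable $\beta$-mixing coefficients, a fixed number of particles computes it with small relative error over arbitrarily long records (Theorem 2). It then nearly matches every detector, including those that use exact filters (Theorem 3).

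**Related Work:** The bounds in [1] rest on the mixing theory of [2]. Recent bounds for incorrect models allow noncompact state spaces [3, 4], but they do not remove the particle error at fixed $N$. Fuh [5] proved asymptotic optimality of a detector built on exact filters, and left the justification of its particle version open.

Detecting small changes through the score is the classical local approach [6], implemented with particles in [7]. Under strong mixing assumptions, particle approximations of the filter derivative have bias $O(1/N)$ [8]. Under similar assumptions, asymptotic normality of particle maximum likelihood is known when $N$ grows with the record [9], and unbiased smoothing is possible offline at cost $O(n\log n)$ [10].

The parts of our algorithm are known. Restarting a PF on windows appears in [11], subtracting the bias of a residual in [12], and calibrating an approximate score on simulated data in [13, 14]. Our contribution is the proof that, at fixed cost per step and without a forgetting rate, almost no information is lost.

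Theorem 1 is a local asymptotic normality (LAN) theorem. The earlier results of this kind for hidden Markov models that we know, such as [15, 16], use geometric forgetting and higher derivatives. We use the idea of Le Cam and Yang [17] that quadratic mean differentiability survives loss of information. Our Lemma 1 is a finite window form of van Handel's conditional ergodicity theorem [18], and we prove it directly.

**System Model:** States and observations take values in Polish spaces. In the unchanged system, $\{X_k\}$ is Markov with kernel $Q$, and $X_0$ has the invariant law $\pi_0$. Given the states, the $Y_k$ are independent with densities $\psi_y(X_k)$ relative to a probability measure $\mu(dy)$. Let
$$\beta(k)=\int\pi_0(dx)\,\sup_A|Q^k(x,A)-\pi_0(A)|.$$
This sequence is nonincreasing. It bounds the total variation distance from independence of two parts of the process that are $k$ steps apart.

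A change is indexed by $\theta$ near $0$ in $\mathbb R^d$. It multiplies the law of $(X_k,Y_k)$ given the past by a density $\ell_\theta(X_{k-1},X_k,Y_k)$. We use the following assumptions.

- **(A1)** $\beta(k)\to0$.
- **(A2)** Either $\psi>0$ everywhere, or, as in [1], the kernel $R_k(x,dx')=Q(x,dx')\psi_{Y_k}(x')$ is a.s. mixing. The latter means $\epsilon_k\lambda_k\le R_k(x,\cdot)\le\lambda_k/\epsilon_k$ for all $x$, where $\epsilon_k\in(0,1]$ and the measure $\lambda_k$ are functions of $Y_k$.
- **(A3)** For some square integrable $s(x,x',y)$, we have $E(\sqrt{\ell_\theta}-1-\theta\cdot s/2)^2=o(|\theta|^2)$ under the unchanged law.
- **(A4)** $\bar\beta\triangleq\sum_{k\ge1}\beta(k)<\infty$.

For example, all four hold for $X_k=f(X_{k-1})+b(X_{k-1})\theta+\text{noise}$, with nondegenerate Gaussian noise, $|f(x)|\le a|x|+c$, $a<1$, and $b\in L^2(\pi_0)$. The observation may be any measurable function of the state plus noise with a positive density.

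**Particle Filtering Algorithm:** Divide time into windows of length $L$. At the start of each window, draw $N$ particles from $\pi_0$ and run the bootstrap PF [19] for the *unchanged* model: move by $Q$, weight by $\psi$, and resample multinomially. Each particle carries the sum of $s$ along its ancestral line in the window.

At the end of window $j$, take the weighted mean of these sums, or $0$ if all weights vanished at some step. Project it onto the centered ball of radius $B\sqrt L$, and call the result $g_j$. Put $C_t=\sum_{j\le t/L}g_j$.

For a change in the scale of additive Gaussian system noise, $s$ is proportional to the centered negative log transition density. In that case $g_j$ estimates the centered ELL of the states in the window.

**Notation:** $P$, $E$ and $\|\cdot\|_2$ refer to the unchanged system and include all simulation randomness. We write $s_k=s(X_{k-1},X_k,Y_k)$ and $S_t=s_1+\dots+s_t$. The projection above is denoted by $[\,\cdot\,]$.

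**Organization of the Paper:** Section 2 identifies the statistic to be approximated and bounds the error. Section 3 applies the bound to change detection and gives three counterexamples. Section 4 concludes, and Section 5 contains the proofs.

## 2. BOUNDING APPROXIMATION ERRORS

**Definition 1** *A* **slow change** *with profile $h$, a piecewise continuous function from $[0,1]$ to $\mathbb R^d$, uses the parameter $\theta_k=h(k/n)/\sqrt n$ at step $k\le n$. Its law is $P_n^h$. The likelihood ratio of $Y_{1:n}$ under $P_n^h$ and $P$ is $\Lambda_n^h$.*

Steps, ramps and transient changes, starting at any time, are included.

**Definition 2** *The* **exact statistic** *is $W_t=E[S_t\mid Y_{1:t}]$. Simulate $M$ independent copies of the unchanged system, and let $C_t^1,\dots,C_t^M$ be the outputs of independent runs of the algorithm on their observations. The* **calibrated ELL** *is*
$$V_t=C_t-\frac1M\sum_{i=1}^MC_t^i.$$

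The statistic $V_t$ is computed recursively with $(M+1)N$ particles, and $EV_t=0$ exactly.

**Theorem 1** *(LAN without a forgetting rate) Assume (A1)–(A3). Then the Fisher information $I=\lim_t\mathrm{Cov}(W_t)/t$ exists. Under $P$, the finite dimensional distributions of $w_n(u)=W_{\lfloor nu\rfloor}/\sqrt n$ converge to those of a Brownian motion with covariance $I$. For every profile $h$,*
$$\log\Lambda_n^h=\sum_{k=1}^n\theta_k\cdot(W_k-W_{k-1})-\frac12\int_0^1h^{\mathsf T}Ih\,du+o_P(1).\tag{1}$$

In the limit, the observations are thus as informative as a Brownian motion with covariance $I$ and drift $Ih(u)$.

### 2.1. Error Bound for a Fixed Number of Particles

The errors due to clipping, restarting and sampling are measured by
$$\rho_B=\sup_t\Big\|\Big(\frac{|S_t|}{\sqrt t}-B\Big)_+\Big\|_2,\qquad
\kappa_L=\frac{\|E[S_L|X_0,X_L,Y_{1:L}]-W_L\|_2}{\sqrt L},\qquad
e_N=\frac{\|g_1-[W_L]\|_2}{\sqrt L}.$$

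**Theorem 2** *Assume (A1)–(A4). For every multiple $t$ of $L$,*
$$\frac{\|V_t-W_t\|_2}{\sqrt t}\le 6\rho_B+4\kappa_L+12B\sqrt{\bar\beta/L}+4e_N+\frac{\|s\|_2}{\sqrt M}.\tag{2}$$
*Moreover, $\rho_B\to0$ as $B\to\infty$, $\kappa_L\to0$ as $L\to\infty$, and $e_N\to0$ as $N\to\infty$ for fixed $B,L$. Hence the right side, which does not depend on $t$, can be made arbitrarily small by choosing $B,L,N,M$ in that order.*

The bound concerns unchanged data only. Contiguity will carry its consequences over to slow changes, so we never need to bound the filter error under the changed model.

## 3. THE CHANGE DETECTION PROBLEM

A *detector* is a possibly randomized stopping time $\tau_n\in\{1,\dots,n,\infty\}$ of the observations. It may use unlimited computation. Our main result compares laws of alarm times, so it is not tied to one performance criterion.

**Theorem 3** *Assume (A1)–(A4), with $I$ nonsingular. For every $\delta\in(0,1)$ there are $B,L,N,M$ and matrices $\Phi,A$, with $\|A-\mathrm{Id}\|\le\delta$, for which the following hold. These choices do not depend on $n$, on the profile or on the detectors.*

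*(i) Under $P_n^h$, the process $\Phi V_{\lfloor nu\rfloor}/\sqrt n$ converges weakly to a Brownian motion with covariance $I$ and drift $IAh(u)$.*

*(ii) Every sequence of detectors has a subsequence along which, for all $h$, the law of $\tau_n/n$ under $P_n^h$ converges to a law $F_h$. There are detectors $\tau_n'$, using only $V$ and an independent uniform variable, such that for all $h$ the law of $\tau_n'/n$ under $P_n^h$ converges to $F_{Ah}$.*

Taking $h=0$ shows that the limiting false alarm laws are equal. When $d=1$, the particle detector responds to the change $h$ as the given detector responds to a change at least $1-\delta$ times as large.

**Corollary 3:** *Let $d=1$, $\theta=n^{-1/2}$ and $Z_t=\theta A\Phi V_t-\theta^2A^2It/2$. Let $\tau$ be the first time that $Z_t-\min_{k\le t}Z_k\ge b$, where $b>0$ is fixed. Then $\theta^2\tau$ converges in law as $\theta\to0$. The limit law has mean*
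$$\frac{2(e^b-b-1)}{A^2I}\ \text{ with no change},\qquad\frac{2(e^{-b}+b-1)}{A^2I}\ \text{ with the change }\theta\text{ from time }0.$$

With $A=1$, these are the optimal values for Lorden's criterion in the Brownian problem [20]. At the same limiting mean time to false alarm, the limiting mean delay is therefore within a factor $(1-\delta)^{-2}$ of that optimum.

### 3.1. The Role of Calibration and of the Assumptions

**Theorem 4** *(a) There is a two-state model satisfying (A1)–(A4) in which $W_t$ is the sum of the filter means, and its ordinary PF estimate has bias $b_Nt$. Here $b_N>0$ for every $N\ge3$, and $b_N\sim1/(32N)$.*

*(b) There is a four-state model satisfying (A1), (A3) and (A4) in which $W_t\equiv0$, although $\Lambda_n^h$ has a nondegenerate limit for constant $h\ne0$.*

*(c) There is a model satisfying (A1)–(A3), with $d=1$ and $I>0$, in which $\liminf_tE(V_t-W_t)^2/t\ge I$ for all $B,L,N,M$.*

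In (a), using the uncalibrated estimate in Corollary 3 gives $\theta^2\tau\to0$ when nothing has changed, for every fixed $N\ge3$. Part (b) shows that (A2) cannot be deleted from Theorem 1. Part (c) shows that (A4) cannot be deleted from the conclusion of Theorem 2.

## 4. CONCLUSION

Under (A1)–(A4) and nonsingular information, the number of particles needed for slow change detection depends on the model and on the accepted loss of efficiency. It does not depend on how slow the change is, and no filter for the changed system is required.

We give no general rate for the number of particles in terms of $\delta$. The optimality statements concern limit laws on the time scale $|\theta|^{-2}$, and do not cover a fixed change with a vanishing false alarm rate. Nonergodic state processes, such as random walks, are also not covered.

## 5. APPENDIX

Besides the ergodic theorem and the martingale central limit theorem (CLT), we use two standard results.

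- A bounded, centered stationary sequence with summable strong mixing coefficients satisfies the functional CLT, with convergence of the normalized covariances [21]. Summable $\beta$-mixing coefficients suffice.
- If statistics and likelihood ratios converge jointly under $P$ to $(Z,\Lambda)$ with $E\Lambda=1$, then under the alternatives the statistics converge to the law $E[\Lambda;Z\in\cdot]$. This is Le Cam's third lemma [22, Theorem 6.6].

**Preliminaries:** Since $E[\ell_\theta|X_0]=1$, we have
$$2E[\sqrt{\ell_\theta}-1|X_0]=-E[(\sqrt{\ell_\theta}-1)^2|X_0].$$
The right side is $O(|\theta|^2)$ in $L^1$, so $E[s_1|X_0]=0$. Thus $S_t$ is a martingale, and $W_t$ is a martingale for the observations.

By truncating and conditionally centering, we can write $s=s'+s''$, where both are martingale differences, $s'$ is bounded and $\|s''\|_2$ is arbitrarily small. Azuma's inequality for $s'$ then gives $\rho_B\to0$.

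We compare the real observer with one who also sees the states at the ends of the windows. For $t$ a multiple of $L$, put
$$\mathcal G_t=\sigma(Y_{1:t},X_0,X_L,\dots,X_t),\qquad G_j=E[S_{jL}-S_{(j-1)L}|\mathcal G_{jL}],\qquad U_t=\sum_{j\le t/L}G_j.$$
Given their end states, the windows are independent. Hence $G_j$ depends only on the end states and observations of window $j$, and
$$U_t=E[S_t|\mathcal G_t],\qquad W_t=E[U_t|Y_{1:t}].\tag{3}$$
The $G_j$ are stationary martingale differences, ergodic by (A1). Put $J_L=\mathrm{Cov}(G_1)/L$.

**Lemma 1** *Assume (A1) and (A2). For each $\varepsilon>0$ there is an $m$ such that, for all $L>2m$ and all functions $\phi$ of $(X_{m:L-m},Y_{m+1:L-m})$ with $|\phi|\le1$,*
$$E\big|E[\phi|X_0,X_L,Y_{1:L}]-E[\phi|Y_{1:L}]\big|\le\varepsilon.$$

**Proof:** Suppose first that $\psi>0$. Take $m=qr$ with positive integers $q,r$, and consider the martingale
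$$H_k=E[\phi\mid Y_{1:L},X_{0:k},X_{L-k:L}],\qquad0\le k\le m.$$
Its increments are orthogonal. So for some $k\in\{0,r,\dots,m-r\}$,
$$E(H_{k+r}-H_k)^2\le1/q.$$
Define the outer states $O=(X_k,X_{L-k})$, the inner states $X'=(X_{k+r},X_{L-k-r})$ and the inner observations $Y'=Y_{k+r+1:L-k-r}$. Let $\Gamma$ consist of the other $2r$ observations in $Y_{k+1:L-k}$. By the Markov property,
$$H_k=a(O,\Gamma,Y'),\qquad H_{k+r}=b(X',Y'),$$
for measurable functions $a,b$ with values in $[-1,1]$.

Let $\tilde P$ have density $\prod1/\psi_{Y_i}(X_i)$ relative to $P$, where the product is over the indices in $\Gamma$. Under $\tilde P$, the vector $\Gamma$ has law $\mu^{\otimes2r}$ and is independent of $(O,X',Y')$, whose law is unchanged. For $z,\eta>0$, Chebyshev's inequality gives
$$\tilde P(|a-b|>\eta)\le\frac{z^{-2r}}{q\eta^2}+2r(\pi_0\otimes\mu)(\psi<z)\triangleq p.$$

Now replace the two outer states by independent draws from $\pi_0$. This changes probabilities by at most $2\beta(r)$, and makes $(O,\Gamma)$ independent of $(X',Y')$. Averaging $a$ over $(O,\Gamma)$ gives a function $\bar a(Y')$ with
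$$E|H_{k+r}-\bar a(Y')|\le\eta+2p+4\beta(r).$$
Both quantities in the lemma are conditional expectations of $H_{k+r}$ on $\sigma$-fields containing $\sigma(Y')$. Their $L^1$ distance is therefore at most twice this bound. It is made small by choosing $\eta,r,z,q$ in that order.

Suppose instead that $R_k$ is mixing. Given $Y_{1:L}$ and $X_L$, the forward kernel at step $k<L$ is proportional to $R_k(x,dx')f_k(x')$ for some $f_k\ge0$. It dominates $\epsilon_k^2$ times a probability measure independent of $x$. Given $Y_{1:L}$, the backward kernel from $X_k$ to $X_{k-1}$ dominates $\epsilon_k^2$ times the filter at time $k-1$. Removing first $X_0$ and then $X_L$ from the conditioning therefore costs at most $4E\prod_{k\le m}(1-\epsilon_k^2)$. This tends to zero by ergodicity. ∎

Apply the lemma to each coordinate of $(S_{L-m}-S_m)/\sqrt L$, projected onto the ball of radius $B$ and divided by $B$. A difference of nested conditional expectations is an $L^2$ contraction, so
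$$\kappa_L\le\|s\|_2\sqrt{2m/L}+\rho_B+B\sqrt{2d\varepsilon}.$$
Letting $L\to\infty$, then $\varepsilon\to0$, then $B\to\infty$ gives $\kappa_L\to0$.

**Proof of Theorem 1:**

*Step 1: the extra states add little information.* For each vector $v$, the sequence $L\,v^{\mathsf T}J_Lv$ is subadditive. Indeed, revealing one intermediate state increases the variance of the conditional expectation and splits it into two orthogonal terms. By Fekete's lemma and polarization, $J_L$ converges to a matrix $I$. Since $\kappa_L\to0$, also $I_t\triangleq\mathrm{Cov}(W_t)/t\to I$. By (3), for multiples $t$ of $L$,
$$E|U_t-W_t|^2=t\,\mathrm{tr}(J_L-I_t).\tag{4}$$

Since $W$ is a martingale and $I_t\to I$, rounding a time $t\le n$ to a multiple of $L$ changes $W_t$ by $o(\sqrt n)$ in $L^2$. The martingale CLT for $U$ and (4), with $n\to\infty$ and then $L\to\infty$, give the convergence of $w_n$.

Set $\theta_k=0$ for $k>n$, and put $v_j=\theta_{(j-1)L+1}\cdot G_j$. Then
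$$\lim_{L\to\infty}\limsup_{n\to\infty}\Big\|\sum_jv_j-\sum_k\theta_k\cdot(W_k-W_{k-1})\Big\|_2=0.\tag{5}$$
For step functions $h$ this follows from (4). It extends to all profiles by uniform approximation, because $U$ and $W$ have orthogonal increments and second moments at most $t\|s\|_2^2$.

*Step 2: LAN when the extra states are seen.* Fix $L$, and consider one window with all $|\theta_k|\le\gamma$, where $\gamma\to0$. Let $z_k=\sqrt{\ell_{\theta_k}}$, evaluated at step $k$, and let $\Pi_k=z_1\cdots z_k$. We claim that, uniformly in the parameters,
$$\Pi_k=1+\tfrac12\sum_{i\le k}\theta_i\cdot s_i+o(\gamma)\quad\text{in }L^2.$$
In the induction step, the only new term is $(\Pi_{k-1}-1)(z_k-1)$. Its second moment is
$$E\big[(\Pi_{k-1}-1)^2\,E[(z_k-1)^2|X_{k-1}]\big].$$
The inner expectation is at most $2$ and tends to zero in probability. Also, $(\Pi_{k-1}-1)^2/\gamma^2$ is uniformly integrable as $\gamma\to0$, by induction. This proves the claim.

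Let $y=\frac12\sum_{i\le L}\theta_i\cdot s_i$ and $\zeta=E[\Pi_L^2|\mathcal G_L]^{1/2}$. By the conditional triangle inequality, $\zeta$ is within $o(\gamma)$ in $L^2$ of
$$\big((1+E[y|\mathcal G_L])^2+\mathrm{Var}(y|\mathcal G_L)\big)^{1/2}.$$
This equals $1+E[y|\mathcal G_L]+o(\gamma)$ in $L^2$ by dominated convergence. A dominating function for the remainder divided by $\gamma$ is $2E[(\sum_{i\le L}|s_i|)^2|\mathcal G_L]^{1/2}$.

Let $\zeta_j$ be this variable for window $j$. Piecewise continuity of $h$ gives
$$x_j\triangleq\zeta_j-1=v_j/2+r_j,\qquad\sum_jEr_j^2\to0.$$
Write $E_j$ for conditioning on $\mathcal G_{(j-1)L}$, and put $\sigma_L^2=\int h^{\mathsf T}J_Lh$. By the ergodic theorem, $\sum x_j^2$ and $\sum E_jx_j^2$ tend to $\sigma_L^2/4$ in probability, and $\max|x_j|\to0$.

Since $E_j\zeta_j^2=1$, we have $2E_jr_j=-E_jx_j^2$. Also $\sum(r_j-E_jr_j)\to0$ in $L^2$. By conditional independence of the windows, the likelihood ratio with the extra states is $\Lambda_{n,L}=\prod\zeta_j^2$. Expanding the logarithm gives
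$$\log\Lambda_{n,L}=2\sum x_j-\sum x_j^2+o_P(1)=\sum v_j-\sigma_L^2/2+o_P(1).\tag{6}$$
By the martingale CLT, $\Lambda_{n,L}$ has a lognormal limit with mean one. As $E\Lambda_{n,L}=1$, it is uniformly integrable in $n$.

*Step 3: removing the extra states.* Let $K_n$ be the exponential of the right side of (1) without its remainder. It is a function of $Y_{1:n}$, and $\log K_n$ is tight. Since $\Lambda_n^h=E[\Lambda_{n,L}|Y_{1:n}]$, for $c>0$ we have
$$E|\Lambda_n^h-K_n\wedge c|\le E|\Lambda_{n,L}\wedge c-K_n\wedge c|+E(\Lambda_{n,L}-c)_+.$$
Let $n\to\infty$ and then $L\to\infty$. The first term vanishes by (5) and (6). The second tends to $E(\Lambda-c)_+$ for a fixed lognormal $\Lambda$, which vanishes as $c\to\infty$. Hence $\Lambda_n^h-K_n\to0$ in probability, which gives (1). ∎

**Proof of Theorem 2:** We have already shown that $\rho_B\to0$ and $\kappa_L\to0$.

For $e_N$, fix observations with positive finite marginal likelihoods and finite posterior mean of $|S_L|$. Almost all observations qualify. Let $\nu_k$ be the unnormalized posterior on paths, and $\nu_k^N$ its usual unbiased particle estimate.

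We show by induction that $\nu_k^N(f)\to\nu_k(f)$ in probability for every integrable $f$. Unbiasedness lets us truncate $\psi_{Y_k}f$ with an $L^1$ error that is small uniformly in $N$. After truncation, the new sample average has conditional variance $O(1/N)$, and the induction hypothesis applies to its conditional mean. Taking ratios and using bounded convergence gives $e_N\to0$.

To prove (2), put $G_j'=[G_j]-E_j[G_j]$, where $[G_j]$ is the projected variable. The $G_j-G_j'$ are martingale differences. By Jensen's inequality,
$$\|G_j-G_j'\|_2\le\|G_j-[G_j]\|_2\le\rho_B\sqrt L.$$
Let $\Delta_j=g_j-G_j'$. Projection is a contraction and $E_jG_j=0$, so
$$|\Delta_j|\le3B\sqrt L,\qquad\|\Delta_j\|_2\le(e_N+\kappa_L+\rho_B)\sqrt L.$$

Windows $j$ and $j+k$ are $(k-1)L$ steps apart and use independent particles. For $k\ge2$, the trace of the covariance of $\Delta_j$ and $\Delta_{j+k}$ is therefore at most $18B^2L\,\beta((k-1)L)$. Use Cauchy–Schwarz for $k=1$, and note that $\sum_{k\ge1}\beta(kL)\le\bar\beta/L$. This gives
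$$\Big\|\sum_{j\le t/L}(\Delta_j-E\Delta_j)\Big\|_2^2\le t\big(3(e_N+\kappa_L+\rho_B)^2+36B^2\bar\beta/L\big).$$
Consequently,
$$\|C_t-EC_t-U_t\|_2\le\eta\sqrt t,\qquad\eta\triangleq2e_N+2\kappa_L+3\rho_B+6B\sqrt{\bar\beta/L}.$$

Condition on $Y_{1:t}$ and the random numbers used by the PF. By (3), the same bound holds with $W_t$ in place of $U_t$. In particular, $\|C_t-EC_t\|_2\le(\eta+\|s\|_2)\sqrt t$. The average of the $M$ simulated copies is therefore within $(\eta+\|s\|_2)\sqrt{t/M}$ of $EC_t$ in $L^2$. Adding the two errors gives (2). ∎

**Proof of Theorem 3:** (i) Apply the functional CLT to the window increments of $V$ together with the window sums of the bounded part $s'$. These have summable mixing coefficients by (A4). Doob's inequality then lets us remove the truncation of $s$. Thus $(V_{\lfloor nu\rfloor},S_{\lfloor nu\rfloor})/\sqrt n$ converges under $P$ to a joint Brownian motion, and the limits
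$$D=\lim_t\frac{\mathrm{Cov}(V_t)}t,\qquad K=\lim_t\frac{\mathrm{Cov}(V_t,S_t)}t=\lim_t\frac{\mathrm{Cov}(V_t,W_t)}t$$
exist. By Theorem 2, both can be made arbitrarily close to $I$.

Equation (6) with $L=1$ expands the likelihood ratio of all states and observations. The simulation randomness has the same law under $P$ and $P_n^h$. By the third lemma, the limit of $V/\sqrt n$ under $P_n^h$ has covariance $D$ and drift $Kh$. Take
$$\Phi=I^{1/2}D^{-1/2},\qquad A=I^{-1}\Phi K.$$
Then $A\to\mathrm{Id}$ as $D,K\to I$, which proves (i).

(ii) Pass to a subsequence along which $\tau_n/n$ and the values of $w_n$ at rational times converge jointly under $P$, to $(\tau,w)$. By (1), approximation by step functions and the third lemma, the limit laws are
$$F_h=E\Big[\exp\Big(\int h\cdot dw-\tfrac12\int h^{\mathsf T}Ih\Big);\ \tau\in\cdot\Big].\tag{7}$$

Let $u<u'$ be rational. The increment $w_n(u')-w_n(u)$ is orthogonal to every bounded continuous function of $(\tau_n/n)\wedge u$ and finitely many values of $w_n$ at rational times up to $u$. Second moments are bounded, so this passes to the limit. Hence $w$ is a continuous martingale in the filtration generated by $(\tau\wedge u,w|_{[0,u]})$.

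By Lévy's characterization, its future increments are independent of the past of that filtration. Therefore $p_u(w)=P(\tau<u\mid w)$ depends only on $w|_{[0,u]}$.

Let $\xi$ be an independent uniform variable, and let $\tau^*(w,\xi)$ be the $\xi$-quantile of $\tau$ given $w$. Then $(\tau^*,w)$ has the law of $(\tau,w)$, and $\{\tau^*<u\}=\{\xi<p_u(w)\}$ a.s.

On a finite grid, approximate each $p_u$ in $L^1$ by a continuous function of finitely many values of $w$ up to time $u$. At $u=1$, approximate $P(\tau\le1\mid w)$ instead. Stop at the first grid point where the approximation exceeds $\xi$. Refining the grid and the approximations gives a.s. continuous stopping rules that converge to $\tau^*$ in probability.

Apply these rules to $\Phi V/\sqrt n$, refining slowly enough with $n$, and call the resulting detectors $\tau_n'$. Let $(\bar v,\bar s)$ be the limit of $(\Phi V,S)/\sqrt n$ under $P$. By a diagonal argument, $(\tau_n'/n,S/\sqrt n)$ converges under $P$ to $(\tau^*(\bar v,\xi),\bar s)$. This construction does not involve $h$.

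By the third lemma, the limit under $P_n^h$ is the law of $\tau^*(\bar v,\xi)$ when $\bar v$ has drift $IAh$. By the Cameron–Martin formula and (7), this law is $F_{Ah}$. ∎

**Proof of Corollary 3:** By rescaling, part (i) holds on every bounded time interval. So $Z_{\lfloor nu\rfloor}$ converges to a Brownian motion with variance $A^2I$ per unit time. Its drift is $-A^2I/2$ without the change and $A^2I/2$ with it. The passage time is a.s. finite and continuous at the limit path. The stated means are the Brownian CUSUM formulas [20]. ∎

**Proof of Theorem 4:** (a) Let the $X_k$ be independent signs with mean $\theta$, so that $s_k=X_k$. Let $Y_k\in\{1/2,-1/4\}$, with
$$P(Y_k=y|X_k=x)=p(y)(1+xy),\qquad p(1/2)=1/3,\quad p(-1/4)=2/3.$$
The exact filter mean is $Y_k$. The PF estimate is $(Y_k+\bar x)/(1+Y_k\bar x)$, where $\bar x$ is an average of $N$ independent fair signs. By symmetry of $\bar x$, its mean is
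$$b_N=\tfrac16\big(f(1/4)-f(1/2)\big),\qquad f(y)=E\frac{(1-y^2)\bar x^2}{1-y^2\bar x^2}.$$
For $N\ge3$ we have $P(0<|\bar x|<1)>0$, so $f$ is strictly decreasing on $(0,1)$. Also $f(y)=(1-y^2)/N+O(N^{-2})$. This proves (a).

(b) Let the $\xi_k$, $k\ge1$, be independent signs with mean $\theta$, and let $\xi_0$ be an independent fair sign. Put $X_k=(\xi_{k-1},\xi_k)$ and $Y_k=\xi_{k-1}\xi_k$. Then $\beta(k)=0$ for $k\ge2$, and $s_k=\xi_k$. The observations determine the signs up to a common flip, so $W_t=0$. However,
$$\Lambda_n^h=\tfrac12\sum_\pm\prod_{k\le n}(1\pm h\xi_k/\sqrt n)$$
converges in law to $e^{-h^2/2}\cosh(hZ)$, with $Z$ standard normal.

(c) The system emits letters $(\xi,p)$. The observer sees $\tilde\xi$, which is the sign $\xi$ flipped with probability $1/4$, and an independent flag that equals $1$ with probability $p$. Letters come in independent spells of two kinds.

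- An *active* spell is one letter $(\xi,3/4)$ with $E\xi=\theta$.
- A *dormant* spell repeats a random finite word over $\{\pm1\}\times\{1/8,1/4\}$ for an independent duration $T$, with $ET<\infty$ and $ET^2=\infty$. Every word has positive probability, and the law of the word is invariant under flipping all its signs.

Make dormant spells rare enough that the stationary mean of the flag exceeds $1/2$. The state is the remainder of the current spell. This chain is countable, irreducible, aperiodic and positive recurrent, so (A1)–(A3) hold. The score $s_k$ is $\xi_k$ at active times and $0$ otherwise.

*The information is positive.* Let $\chi_k$ indicate that at least half the flags equal $1$ in every interval $[j,k]$, $1\le j\le k$. In the two-sided stationary process, the backward partial sums of $(\text{flag}-1/2)$ are a.s. bounded below. So for some $r\ge1$, with positive probability, a spell ends with all these sums at least $-r/2$ and is followed by $r$ active steps with flag $1$. Hence $P(\chi_k=1,\ k\text{ active})\ge c>0$.

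Put $H=\sum_{k\le t}\chi_k\tilde\xi_k$. Then $E[HW_t]=E[HS_t]\ge ct/2$. By sign symmetry, the contributions of different spells to $H$ are uncorrelated. At the $j$th observed step of a dormant spell, $\chi_k=1$ has conditional probability at most $e^{-j/8}$, by Hoeffding's inequality. Each spell thus contributes a bounded second moment, and $EH^2=O(t)$. Cauchy–Schwarz gives $I>0$.

*The approximation fails.* Given the states, the mean of $g_j$ is a function $f$ of the $L$ letters in its window, affine in each $p$. If $f$ is constant on dormant words, it is therefore constant everywhere. In that case $E[V_tW_t]=E[V_tS_t]=0$, so $E(V_t-W_t)^2\ge EW_t^2\sim It$.

Otherwise, two dormant words of length $L$ have different values of $f$. Condition on the times and types of the spells. The words remain independent, so the conditional variance of $C_t$ is at least the sum of the variances of its conditional means given each word.

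Consider a dormant spell of length $T$ inside $[1,t]$. Suitable rotations of the two words give conditional means that differ by at least $c'T$ once $T\ge T_0$, for constants $c',T_0>0$. These rotations have probabilities bounded below. Summing over spells that start before $t/2$ gives
$$\mathrm{Var}(C_t)\ge c''t\,E[T^2;\,T_0\le T\le t/2].$$
Thus $\mathrm{Var}(V_t)/t\to\infty$, while $EW_t^2=O(t)$. ∎
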